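# Spline quadratic inference functions with invalid moment conditions: consistency on growing sieves for binary repeated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract** The quadratic inference function (QIF) pairs the response at one visit with the covariates at other visits. Its estimating functions are therefore generally biased when only the same-visit mean is specified. We ask what the spline QIF estimates in that case. We study a marginal logit model with single-index and varying coefficient components and given parametric components. The regularity conditions include an index that varies continuously between visits. There are $n$ subjects and $N\to\infty$ knot intervals, with $N^4=o(n)$, and the QIF is minimized globally over splines bounded by $K$. Despite the bias, the estimator is $L_2$ consistent whenever $K\to\infty$ and $K=o(N^{1/2})$. If the bias is nonzero, the estimator is inconsistent for every large fixed $K$, while for $K=3\log N$ its error has the exact order $N^{-1/2}\log N$. The mechanism is that a narrow spike in the fit suppresses the between-visit moment conditions at little cost. Under nonzero bias, the unrestricted infimum of the QIF has the exact order $n/N$, and unrestricted minimizers diverge in the supremum norm.

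**Keywords** Quadratic inference function · Misspecified moment conditions · Time-dependent covariates · Single-index model · Varying coefficient model · B-splines

## 1 Introduction

Longitudinal studies often record covariates that carry information about responses at other visits. For example, an earlier blood pressure reading may predict present disease, and present disease may alter a later dose. The mean of a response given the covariates of the same visit is still a meaningful target. However, Pepe and Anderson (1994) pointed out that the estimating equations of Liang and Zeger (1986) are then generally biased unless the working correlation is diagonal. The established remedies are to use working independence or to identify the valid moment conditions (Lai and Small 2007; Zhou et al. 2014).

The quadratic inference function (QIF) of Qu et al. (2000) uses the same between-visit products. It has been combined with splines for varying coefficient models (Qu and Li 2006), additive models (Xue et al. 2010) and additive partially linear models (Wang et al. 2014). The last paper obtains optimal rates under the explicit assumption that other visits do not affect the conditional mean. Ma et al. (2016) proposed a profile spline QIF for a model that joins single-index and varying coefficient components, and applied it to binary data. Their model specifies only the same-visit mean. Moreover, their profile step minimizes the spline QIF at incorrect parameter values, where the moment conditions can fail even under the stronger assumption. This leads us to ask what the spline QIF estimates when its between-visit moment conditions are invalid.

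The theory of misspecified moment models suggests a pseudo-true limit that compromises between the valid and invalid conditions (Hall and Inoue 2003; Hansen and Lee 2021). The closest nonparametric result known to us is that of Bravo (2026). It establishes convergence to a pseudo-true function for a local linear iterated estimator, on a compact parameter set and under mild misspecification. The QIF, however, is continuously updated in the sense of Hansen et al. (1996). Such a criterion can be lowered by inflating the estimated variance. Related effects underlie the outlier resistance of the QIF (Qu and Song 2004) and the spurious fit of some asset pricing models (Gospodinov et al. 2017).

In this paper, we show that variance inflation acts selectively for a spline basis and the logit link. A spike on a few knot intervals suppresses the between-visit moment conditions and leaves the same-visit conditions in force. Under the regularity conditions below, the global minimizer over splines bounded by $K$ converges to the true functions if $K\to\infty$ and $K=o(N^{1/2})$, where $N$ is the number of knot intervals. No moment selection is needed, and the misspecification need not be mild. When some moment condition is invalid, we also obtain lower bounds that match up to powers of $K$ for $K\le2\log N$ and up to constants for $K=3\log N$. To our knowledge, this is the first consistency result for a spline QIF that retains invalid moment conditions.

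Section 2 describes the model. Section 3 gives the order of the minimized QIF, consistency and exact rates. Section 4 allows estimated parametric components, and Sect. 5 presents an example. Section 6 discusses limitations. The conditions and proofs are collected in the Appendix.

## 2 A marginal semiparametric logit model

We observe $(Y_{ij},X_{ij},Z_{ij},T_{ij})$ at visits $1\le j\le m$ for independent and identically distributed subjects $1\le i\le n$. Here $m\ge2$ is fixed and $Y_{ij}\in\{0,1\}$. We omit $i$ for a generic subject. With the logit link, the model of Ma et al. (2016) is

$$
\operatorname{logit}E(Y_j\mid X_j,Z_j,T_j)=g(X_j^{\rm T}\boldsymbol\beta^0)+\sum_{l=1}^{d_1}\alpha_l(T_j)Z_{j,l}+\sum_{l=d_1+1}^{d}\alpha_l^0Z_{j,l}. \tag{1}
$$

The condition of Pepe and Anderson (1994), which we do not assume, is

$$
E\{Y_j\mid (X_{j'},Z_{j'},T_{j'}),\ 1\le j'\le m\}=E(Y_j\mid X_j,Z_j,T_j). \tag{2}
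$$

As in the profile step, fix $\boldsymbol\beta$ and $\boldsymbol\alpha=(\alpha_{d_1+1},\dots,\alpha_d)^{\rm T}$. Put $U_j=X_j^{\rm T}\boldsymbol\beta$, $W_j=(U_j,T_j,Z_j)$ and $o_j=\sum_{l>d_1}\alpha_lZ_{j,l}$. We suppose that $W_j\in[0,1]^2\times\mathcal Z$ with $\mathcal Z$ compact. The nonparametric part of the predictor has the form

$$
f(u,t,z)=s_0(u)+\sum_{l=1}^{d_1}s_l(t)z_l. \tag{3}
$$

Let $\|f\|^2=\sum_jEf(W_j)^2$, and let $\|f\|_\infty$ be the supremum of $|f|$ on $[0,1]^2\times\mathcal Z$. Under our conditions, $\|f\|$ is equivalent to the sum of the $L_2$ norms of the components $s_l$.

The target $f^*$ is the function of the form (3) that solves the same-visit moment conditions; see (C4) in the Appendix. At $(\boldsymbol\beta^0,\boldsymbol\alpha^0)$, its components are the true functions $g$ and $\alpha_l(\cdot)$ in (1). At other parameter values, for basis matrices with constant diagonals, it is the population working independence fit.

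## 3 Nonparametric estimates

### 3.1 The spline QIF

Let $\mathcal S$ be the space of splines of fixed order $q\ge2$ on $[0,1]$, with simple knots and $N$ equal knot intervals. Let $\mathcal F$ consist of the functions (3) with all $s_l\in\mathcal S$. Write

$$
\mu_j=\mu_j(f)=\operatorname{logit}^{-1}\{o_j+f(W_j)\},\qquad v_j=\mu_j(1-\mu_j),\qquad \mathbf A=\operatorname{diag}(v_1,\dots,v_m).
$$

As in Qu et al. (2000), $\mathbf A$ is evaluated at the trial value $f$.

Let $\mathbf M_1=\mathbf I,\mathbf M_2,\dots,\mathbf M_\kappa$ be fixed symmetric basis matrices, and let $\mathbf B$ be the spline design matrix of one subject. The extended score $\phi$ stacks the vectors $\mathbf B^{\rm T}\mathbf A^{1/2}\mathbf M_k\mathbf A^{-1/2}(Y-\mu)$. Linear combinations of its entries are indexed by $h=(h_1,\dots,h_\kappa)\in\mathcal F^\kappa$ and equal

$$
\xi(h,f)=\sum_j\varphi_{jj}(W_j)(Y_j-\mu_j)+\sum_jw_jv_j^{-1/2}(Y_j-\mu_j), \tag{4}
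$$

where

$$
\varphi_{jj'}=\sum_k(\mathbf M_k)_{jj'}h_k,\qquad w_j=\sum_{j'\ne j}\varphi_{jj'}(W_{j'})v_{j'}^{1/2}.
$$

The first sum in (4) is the same-visit part, and the second is the between-visit part. With $P_n$ denoting the average over subjects, the QIF is

$$
Q_n(f)=n(P_n\phi)^{\rm T}(P_n\phi\phi^{\rm T})^{+}(P_n\phi)
=n\sup_{h\in\mathcal F^\kappa}\frac{\{P_n\xi(h,f)\}^2}{P_n\xi(h,f)^2}, \tag{5}
$$

where $+$ denotes the Moore–Penrose inverse and $0/0=0$.

For a deterministic bound $K=K_n\in(0,\infty]$, let $Q_{n,K}$ be the infimum of $Q_n$ over $\{f\in\mathcal F:\|f\|_\infty\le K\}$. Our results hold simultaneously for all $\widehat f\in\mathcal F$ with

$$
\|\widehat f\|_\infty\le K,\qquad Q_n(\widehat f)\le Q_{n,K}+n/N. \tag{6}
$$

In particular, they hold for every exact minimizer. The case $K=\infty$ corresponds to the unrestricted minimization in Ma et al. (2016).

### 3.2 The minimized QIF and consistency

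Conditions (C1)–(C3) require a regular design, an index that varies continuously between visits, and responses that are not perfectly correlated. Condition (C4) requires a Lipschitz target. Condition (C5), used only for lower bounds, says that the extended score is biased at $f^*$. Below, $c$ and $C$ are positive constants that do not depend on $n$, $N$ or $K$. Define

$$
\rho_n=\max(K^{1/2}e^{-K/2},N^{-1}),
$$

where terms containing $e^{-K/2}$ are read as zero if $K=\infty$.

**Theorem 1** *Assume* (C1)–(C4), $N\to\infty$ *and* $N^4=o(n)$. *There is a constant $K_0$ such that, if $K_0\le K\le\infty$, then with probability approaching 1,*

$$
Q_{n,K}\le Cn\rho_n .
$$

*If* (C5) *also holds, then with probability approaching 1,*

$$
Q_{n,K}\ge cn\max(K^{-1}e^{-K/2},N^{-1}).
$$

To see the idea, add bumps of height $H$ to the index function on a fraction $\theta$ of its domain. This spoils the fit for about $n\theta$ subjects. It also multiplies the variance of the between-visit part of (4) by roughly $\theta e^H$, through the factor $v_j^{-1/2}$. The same-visit part is not inflated, since $|Y_j-\mu_j|\le1$. The criterion becomes roughly $n\{\theta+(\theta e^H)^{-1}\}$, and the spline space permits $\theta$ to be as small as order $1/N$.

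**Theorem 2** *Assume* (C1)–(C4), $N\to\infty$, $N^4=o(n)$ *and* $K_0\le K\le\infty$. *With probability approaching 1,*

$$
\|\widehat f-f^*\|\le C(1+\|\widehat f\|_\infty)\rho_n^{1/2},\qquad
P_n\sum_j\{\mu_j(\widehat f)-\mu_j(f^*)\}^2\le C(1+\|\widehat f\|_\infty)\rho_n .
$$

*Hence all components of $\widehat f$ are $L_2$ consistent if $K\to\infty$ and $K=o(N^{1/2})$. For the fitted probabilities, $K\to\infty$ and $K=o(N)$ suffice.*

Thus the functions in (1) are recovered without (2). At an incorrect parameter value satisfying the conditions, the profile fit approaches the solution of the same-visit equations. In neither case does the limit depend on the off-diagonal entries of the basis matrices.

### 3.3 Exact rates

The next theorem describes the price of this consistency. We write $a\asymp b$ for $cb\le a\le Cb$.

**Theorem 3** *Assume* (C1)–(C5), $N\to\infty$ *and* $N^4=o(n)$. *There is a constant $K_1$ such that the following hold with probability approaching 1.*

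(1) *If $K_1\le K\le2\log N$, then*

$$
cK^{-1/4}e^{-K/4}\le\|\widehat f-f^*\|\le CK^{5/4}e^{-K/4}.
$$

*In particular, $\widehat f$ is inconsistent for every fixed $K\ge K_1$.*

(2) *If $2\log N+\log\log N\le K\le\infty$, then $Q_{n,K}\asymp n/N$ and*

$$
\|\widehat f-f^*\|_\infty\ge2\log N-2\log\log N-C,\qquad
\|\widehat f-f^*\|\asymp N^{-1/2}\|\widehat f-f^*\|_\infty .
$$

*If in addition $K=O(\log N)$, then $\|\widehat f-f^*\|\asymp N^{-1/2}\log N$.*

Part (2) shows that the estimator itself has a spike. Its height diverges, and the relation between the two norms means that one knot interval carries a fixed fraction of the integrated squared error. The rate $N^{-1/2}\log N$ does not improve with further smoothness of $f^*$. In addition, the goodness-of-fit statistic $Q_{n,\infty}$ grows only at the rate $n/N$ under a fixed violation.

## 4 Estimated parametric components

The final step of a profile procedure evaluates the spline QIF at estimates of the parametric components. An estimated index may leave $[0,1]$, so we continue each spline by its end polynomial pieces.

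**Theorem 4** *Suppose that the $X_j$ are bounded, $N^7=O(n)$, and*

$$
\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|+\|\widehat{\boldsymbol\alpha}-\boldsymbol\alpha\|=O_p(n^{-1/2}).
$$

*Then Theorems 1–3, with their conditions imposed at $(\boldsymbol\beta,\boldsymbol\alpha)$, remain valid when $Q_n$ and the fitted probabilities are computed at $(\widehat{\boldsymbol\beta},\widehat{\boldsymbol\alpha})$.*

The estimates may come from the same sample. The choice $N\asymp n^{1/9}$, used by Ma et al. (2016) for cubic splines, satisfies the rate condition.

## 5 An example

Let $m=2$, and let $\mathbf M_2$ have zero diagonal and unit off-diagonal entries. Take a scalar index $X_j=U_j$. Let all covariates be independent, with $U_j$ and $T_j$ uniform on $[0,1]$ and each $Z_{j,l}$ uniform on $[-1,1]$. Choose any $f^*$ with smooth components. Given the covariates, let $Y_1$ and $Y_2$ be independent with

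$$
P(Y_j=1\mid W_1,W_2)=\mu_j(f^*)+\delta(2U_{3-j}-1),
$$

where $\delta>0$ is small enough to keep these probabilities away from 0 and 1.

The added term has mean zero given $W_j$. Hence (1) and (C1)–(C4) hold. For $h_1=0$ and $h_2=2u-1$,

$$
E\xi(h,f^*)=\delta\sum_{j=1}^2E\{(2U_{3-j}-1)^2(v_{3-j}/v_j)^{1/2}\}>0,
$$

so (C5) holds as well. With $K=3\log N$, the estimator converges to the truth in $L_2$ at the exact rate $N^{-1/2}\log N$. With either $K=3\log N$ or $K=\infty$, its uniform error diverges. Thus the uniform convergence in Lemma 2 of Ma et al. (2016) requires an assumption such as (2) in addition to (1).

## 6 Discussion

For the logit spline QIF under (C1)–(C5), a large fixed bound on the predictor gives an inconsistent estimator, whereas a slowly growing bound gives a consistent one. The resulting rate is slower than the usual nonparametric rate. Working independence or explicit moment selection therefore remains advisable when (2) is doubtful.

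Several questions remain. First, our results concern global minimizers. A Newton iteration may stop elsewhere, and Moreira et al. (2026) document the importance of this distinction in linear instrumental variable models. Second, for $K=\infty$ we have found the order of the infimum and proved uniform divergence, but we have not decided $L_2$ consistency. By Theorem 3, it holds exactly when $\|\widehat f\|_\infty=o_p(N^{1/2})$. Third, Theorem 4 takes root-$n$ estimates as given and does not show that the outer profile QIF supplies them. Finally, the proofs use bounded same-visit residuals together with unbounded Pearson residuals, so other links need a separate analysis.

## Appendix

Let $W=(W_1,\dots,W_m)$, $\widetilde Z_j=(1,Z_{j,1},\dots,Z_{j,d_1})^{\rm T}$ and $\|f\|_n^2=P_n\sum_jf(W_j)^2$. For an interval $I$, let $\|\cdot\|_I$ be the Lebesgue $L_2(I)$ norm.

We use two facts about splines (de Boor 2001). A continuous function can be approximated uniformly from $\mathcal S$ to within a constant times its modulus of continuity at $1/N$. A nonzero spline of order $q$ on the real line with simple knots cannot be supported on fewer than $q$ consecutive knot intervals.

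### Regularity conditions

- **(C1)** Each $Z_j$ lies in the compact set $\mathcal Z$. Each $T_j$ has a density on $[0,1]$ bounded away from 0 and infinity. The eigenvalues of $E(\widetilde Z_j\widetilde Z_j^{\rm T}\mid U_j,T_j)$ are uniformly bounded away from 0.
- **(C2)** Given $\{(T_j,Z_j):1\le j\le m\}$, the vector $(U_1,\dots,U_m)$ has a density on $[0,1]^m$ uniformly bounded away from 0 and infinity.
- **(C3)** The eigenvalues of $\operatorname{Cov}(Y\mid W)$ are uniformly bounded away from 0.
- **(C4)** There is a function $f^*$ of the form (3), with Lipschitz components, such that for all $k$, all $N$ and all $f\in\mathcal F$,
$$
E\sum_j(\mathbf M_k)_{jj}f(W_j)\{Y_j-\mu_j(f^*)\}=0 .
$$
- **(C5)** There are functions $h_1^\circ,\dots,h_\kappa^\circ$ of the form (3), with continuous components, such that $E\xi(h^\circ,f^*)\ne0$.

These conditions allow $T_j$ and $Z_j$ to be constant within a subject. At the true parameters, the equations in (C4) follow from (1).

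By (C1) and (C2), $Ef(W_j)^2\asymp\sum_l\int_0^1s_l^2$ for every function (3) with square integrable components. Equivalence of norms for polynomials on a knot interval then gives

$$
\|f\|_\infty^2\le CN\,Ef(W_j)^2,\qquad f\in\mathcal F,\quad1\le j\le m. \tag{7}
$$

We fix a deterministic $f_0\in\mathcal F$ with $\|f_0-f^*\|_\infty\le C/N$.

### Proofs of Theorems 1–3

We first establish four lemmas. Throughout, $N\to\infty$ and $N^4=o(n)$.

**Lemma 1** *Let $\mathcal G$ be a deterministic linear space, of dimension at most $L$, of square integrable functions of one subject. Then*

$$
E\sup_{\zeta\in\mathcal G}\frac{(P_n\zeta-E\zeta)^2}{E\zeta^2}\le\frac Ln .
$$

*If $\zeta^2\le R\,E\zeta^2$ almost surely for each $\zeta\in\mathcal G$, then, with probability at least $1-2Le^{-n/(10R)}$,*

$$
\tfrac12E\zeta^2\le P_n\zeta^2\le\tfrac32E\zeta^2\quad\text{for all }\zeta\in\mathcal G .
$$

*Proof* Let $\psi$ be the vector of an orthonormal basis. The supremum equals $|P_n\psi-E\psi|^2$, which proves the first claim. In the second case, the matrices $\psi\psi^{\rm T}$ are positive semidefinite, have mean $\mathbf I$, and have norm at most $R$. The claim is the matrix Chernoff inequality (Tropp 2012, Theorem 1.1) with relative deviation $1/2$. □

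Let $b_0$ be the cardinal B-spline of order $q$ on $[0,q]$, scaled to have maximum 1. For a positive multiple $\theta\le1$ of $q/N$, define

$$
b(u)=\sum_{\nu=0}^{N\theta/q-1}b_0(Nu-q\nu).
$$

Then $b\in\mathcal S$, $0\le b\le1$, and $b$ consists of nonoverlapping bumps filling $[0,\theta]$.

**Lemma 2** *Let $\omega$ be measurable with $C_0^{-1}\le\omega e^{-Hb/2}\le C_0$ on $[0,1]$, and put $G=\theta e^H/H$. If $H$ and $G$ exceed a constant depending only on $q$ and $C_0$, then for all $s\in\mathcal S$ and $a\in\mathbb R$,*

$$
\int_0^1(s+a\omega)^2\ge c\Big(\int_0^1s^2+a^2G\Big), \tag{8}
$$

$$
\int_0^1(s/\omega+a)^2\ge cN^{-1}H^{-3}\int_0^1s^2, \tag{9}
$$

*where $c$ depends only on $q$ and $C_0$.*

*Proof* Since $b_0$ is Lipschitz, $\int_0^qe^{Hb_0}\ge ce^H/H$. For any $\epsilon>0$, the Cauchy–Schwarz inequality gives

$$
\chi_H:=\frac{\int_0^qe^{Hb_0/2}}{(\int_0^qe^{Hb_0})^{1/2}}
\le\operatorname{Leb}\{b_0>1-\epsilon\}^{1/2}+CH^{1/2}e^{-\epsilon H/2}.
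$$

The maximum of $b_0$ is attained at one point, so $\chi_H\to0$ as $H\to\infty$.

On the support $I$ of one bump, $\sup_I|s|\le CN^{1/2}\|s\|_I$. Therefore, for large $H$,

$$
\Big|\int_Is\omega\Big|\le C\chi_H\|s\|_I\|\omega\|_I\le\tfrac12\|s\|_I\|\omega\|_I .
$$

It follows that $\|s+a\omega\|_I^2\ge\frac12(\|s\|_I^2+a^2\|\omega\|_I^2)$. Summing over the bumps yields

$$
\int_0^\theta(s+a\omega)^2\ge\tfrac12\int_0^\theta s^2+ca^2G.
$$

On $[\theta,1]$ we have $(s+a\omega)^2\ge s^2/2-C_0^2a^2$. This proves (8) for large $G$.

For (9), note that $\int_0^tP^2\ge ct^{2q-1}\int_0^1P^2$ for every polynomial $P$ of degree less than $q$ and every $0<t\le1$. On $[0,1]$, $b_0(x)$ is a multiple of $x^{q-1}$, so $Hb_0$ is bounded on $[0,t]$ when $t=H^{-1/(q-1)}$. Since $t^{2q-1}\ge H^{-3}$ and $b_0$ is symmetric,

$$
\|s/\omega\|_I^2\ge cH^{-3}\|s\|_I^2 \tag{10}
$$

whenever $I$ is the first or last knot interval of a bump.

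A spline that vanishes on both of these intervals vanishes on the whole bump, by the minimal support property. After rescaling, equivalence of norms in a fixed finite dimension shows that its norms on the two intervals control its norm on the bump. As $\omega\le C_0$ on $[\theta,1]$, we obtain

$$
\int_0^1s^2/\omega^2\ge cH^{-3}\int_0^1s^2. \tag{11}
$$

Now take $I=[0,1/N]$, let $I'$ be its right half, and put $r=\|s/\omega+a\|_I$. On $I'$ we have $\omega^{-2}\le Ce^{-cH}$. By (10), for large $H$,

$$
\|s/\omega\|_{I'}^2\le CH^3e^{-cH}\|s/\omega\|_I^2\le\tfrac1{16}\|s/\omega\|_I^2 .
$$

The triangle inequality gives

$$
|a|(2N)^{-1/2}\le r+\tfrac14\|s/\omega\|_I\le r+\tfrac14(r+|a|N^{-1/2}),
$$

and hence $a^2\le CNr^2$. Thus $\int_0^1s^2/\omega^2\le CN\int_0^1(s/\omega+a)^2$. Together with (11), this proves (9). □

For $f\in\mathcal F$, write $\Delta=f-f_0$ and

$$
D(f)=P_n\sum_j\frac{\Delta(W_j)^2}{1+|\Delta(W_j)|}.
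$$

**Lemma 3** *Under* (C1), (C2) *and* (C4), *there are random variables $\varepsilon_n=o_p(N^{-1/2})$ such that, with probability approaching 1, all $f\in\mathcal F$ satisfy $\|f\|_n\asymp\|f\|$ and*

$$
\frac{Q_n(f)}n+\varepsilon_n^2\ge\frac{cD(f)}{1+\|\Delta\|_\infty}\ge\frac{c'\|\Delta\|^2}{(1+\|\Delta\|_\infty)^2}. \tag{12}
$$

*Proof* The norm equivalence follows from (7) and Lemma 1, applied to each visit. Define

$$
\varepsilon_n=\sup_{f\in\mathcal F}\frac{|P_n\sum_jf(W_j)\{Y_j-\mu_j(f_0)\}|}{\|f\|_n}.
$$

Replacing $f_0$ by $f^*$ changes this by at most $C/N$. Lemma 1 and (C4) with $k=1$ then give $\varepsilon_n=O_p\{(N/n)^{1/2}+N^{-1}\}=o_p(N^{-1/2})$.

For $\Delta\ne0$, take $h=(-\Delta,0,\dots,0)$ in (5). Then $\xi=\sum_j\Delta(W_j)\{\mu_j(f)-Y_j\}$, so $P_n\xi^2\le m\|\Delta\|_n^2$. For $\eta$ in a bounded set and all real $x$,

$$
x\{\operatorname{logit}^{-1}(\eta+x)-\operatorname{logit}^{-1}(\eta)\}\ge\frac{cx^2}{1+|x|}.
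$$

Hence $P_n\xi\ge cD(f)-\varepsilon_n\|\Delta\|_n$, and

$$
\{mQ_n(f)/n\}^{1/2}+\varepsilon_n\ge cD(f)/\|\Delta\|_n .
$$

Both inequalities in (12) now follow from $\|\Delta\|_n^2\le(1+\|\Delta\|_\infty)D(f)$. □

**Lemma 4** *Under* (C1)–(C5), *there are constants $\tau,c_0>0$ with the following property. Let $\pi=\pi(f)$ be the fraction of subjects with $\max_j|\Delta(W_j)|>\tau$. With probability approaching 1, for all $f\in\mathcal F$ and $H\ge\max(1,\|f\|_\infty)$:*

(a) *if $\pi\le c_0e^{-H/2}$, then $Q_n(f)/n\ge c/(1+\pi e^H)$;*

(b) *$Q_n(f)/n\ge c\max(H^{-1}e^{-H/2},N^{-1})$.*

*Proof* Changing signs if necessary, let $\delta=E\xi(h^\circ,f^*)>0$. Choose deterministic $h\in\mathcal F^\kappa$ converging uniformly to $h^\circ$. By the law of large numbers, $P_n\xi(h,f_0)\ge3\delta/4$ with probability approaching 1.

Choose $\tau\in(0,1)$ so that $|\xi(h,f)-\xi(h,f_0)|\le\delta/4$ whenever $\max_j|\Delta(W_j)|\le\tau$. For every subject, $|\xi(h,f)|\le Ce^{H/2}$. Therefore

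$$
P_n\xi(h,f)\ge\delta/2-C\pi e^{H/2},\qquad P_n\xi(h,f)^2\le C(1+\pi e^H).
$$

This proves (a) for small $c_0$.

If $\|\Delta\|_\infty\le\tau/2$, then $\pi=0$ and (a) gives $Q_n(f)/n\ge c$. Otherwise, (7) and (12) give $Q_n(f)/n+\varepsilon_n^2\ge c/N$. Since $\varepsilon_n^2=o_p(1/N)$, in both cases $Q_n(f)/n\ge c/N\ge\varepsilon_n^2$.

If $\pi\le c_0e^{-H/2}$, part (a) gives $Q_n(f)/n\ge ce^{-H/2}$. Otherwise $D(f)\ge\tau^2\pi/2\ge ce^{-H/2}$. Since $1+\|\Delta\|_\infty\le CH$, inequality (12) then gives $Q_n(f)/n\ge cH^{-1}e^{-H/2}$. This proves (b). □

*Proof of Theorem 1* The lower bound is Lemma 4(b). For the upper bound, let $C_*=\sup_N\|f_0\|_\infty$ and

$$
H=\min(K-C_*,\,3\log N).
$$

Let $\theta$ be the least multiple of $q/N$ that is at least $H^{1/2}e^{-H/2}$. For large $K_0$ and $N$, we have $\theta\le1$, and both $H$ and $G=\theta e^H/H$ are large enough for Lemma 2. Moreover,

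$$
\max(G^{-1},N^{-1})\le\theta\le C\rho_n. \tag{13}
$$

Put $f=f_0+Hb(u)$, so that $\|f\|_\infty\le K$. For $h\in\mathcal F^\kappa$, write $\xi=\xi(h,f)$ and $\sigma^2=E\xi^2$. We bound $Q_n(f)$ in three steps, with constants independent of $h$.

*Step I: the variance.* By (4), $\xi=\sum_ja_j(Y_j-\mu_j)$, where $a_j=\varphi_{jj}(W_j)+w_jv_j^{-1/2}$ is a function of $W$. By (C3),

$$
\sigma^2\ge E\operatorname{Var}(\xi\mid W)\ge c\sum_jEa_j^2.
$$

Condition on all coordinates of $W$ except $U_j$. Then $w_j$ is constant, and $\varphi_{jj}(W_j)$ is an element of $\mathcal S$ evaluated at $U_j$. The function

$$
\omega=v_j^{-1/2}=2\cosh[\{o_j+f(W_j)\}/2]
$$

satisfies the hypothesis of Lemma 2 with a fixed $C_0$. By (C2), the conditional density of $U_j$ is bounded above and below. Thus (8) gives

$$
\sum_j\{E\varphi_{jj}(W_j)^2+G\,Ew_j^2\}\le C\sigma^2. \tag{14}
$$

*Step II: the sample second moment.* For $j'\ne j$, condition on all coordinates of $W$ except $U_{j'}$. Then $w_j$ has the form $s/\omega+a$, with $s=\varphi_{jj'}(\cdot,T_{j'},Z_{j'})$ and $\omega=v_{j'}^{-1/2}$. By (7), (9) and (14),

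$$
\|\varphi_{jj'}\|_\infty^2\le CN^2H^3Ew_j^2\le CN^2H^3G^{-1}\sigma^2 .
$$

Also $\|\varphi_{jj}\|_\infty^2\le CN\sigma^2$. Define

$$
\Lambda(h)=\sum_j\|\varphi_{jj}\|_\infty+e^{H/2}\sum_{j\ne j'}\|\varphi_{jj'}\|_\infty .
$$

Since $e^H/G=H/\theta\le NH$, we obtain

$$
\xi^2\le C\Lambda(h)^2\le C'N^3H^4\sigma^2. \tag{15}
$$

The functions $\xi(h,f)$ form a deterministic linear space of dimension $O(N)$. Apply Lemma 1 with $R=CN^3\log^4N$, and note that $n/R\ge cN/\log^4N$. With probability approaching 1, for all $h$,

$$
P_n\xi^2\ge\sigma^2/2,\qquad|P_n\xi-E\xi|\le N^{-1/2}\sigma. \tag{16}
$$

*Step III: the mean.* Let $\xi^*=\sum_j\varphi_{jj}(W_j)\{Y_j-\mu_j(f^*)\}$. Then $E\xi^*=0$ by (C4), and $E(\xi^*)^2\le C\sigma^2$ by (14).

The event $\mathcal B=\{\min_jU_j\le\theta\}$ has probability at most $C\theta$. By the Cauchy–Schwarz inequality,

$$
E(|\xi-\xi^*|1_{\mathcal B})\le C\theta^{1/2}\sigma .
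$$

Outside $\mathcal B$, we have $f(W_j)=f_0(W_j)$ for every $j$, and so

$$
|\xi-\xi^*|\le CN^{-1}\sum_j|\varphi_{jj}(W_j)|+C\sum_j|w_j| .
$$

By (13) and (14),

$$
|E\xi|\le C(\theta^{1/2}+N^{-1}+G^{-1/2})\sigma\le C'\rho_n^{1/2}\sigma .
$$

This bound, (16) and (5) give $Q_n(f)\le Cn\rho_n$. □

*Proof of Theorem 2* By (6) and Theorem 1, $Q_n(\widehat f)/n+\varepsilon_n^2\le C\rho_n$ with probability approaching 1. Lemma 3 gives

$$
\|\widehat f-f_0\|\le C(1+\|\widehat f\|_\infty)\rho_n^{1/2},\qquad D(\widehat f)\le C(1+\|\widehat f\|_\infty)\rho_n .
$$

Since $\min(1,x^2)\le2x^2/(1+|x|)$, we have $P_n\sum_j\{\mu_j(\widehat f)-\mu_j(f_0)\}^2\le2D(\widehat f)$. Both bounds now follow from $\|f_0-f^*\|_\infty\le C/N$. The consistency claims follow from $\|\widehat f\|_\infty\le K$. □

*Proof of Theorem 3* (1) Here $\rho_n=K^{1/2}e^{-K/2}$, so Theorem 2 gives the upper bound. Apply Lemma 4(a) to $\widehat f$ with $H=K$. Either $\pi>c_0e^{-K/2}$, or

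$$
1+\pi e^K\ge cn/Q_n(\widehat f)\ge c'K^{-1/2}e^{K/2}.
$$

Choose $K_1\ge K_0$ so that the last expression is at least 2 for $K\ge K_1$. In both cases $\pi\ge cK^{-1/2}e^{-K/2}$. Hence

$$
\|\widehat f-f_0\|^2\ge c\|\widehat f-f_0\|_n^2\ge c\tau^2\pi\ge c'K^{-1/2}e^{-K/2}.
$$

Because $K\le2\log N$, the difference $\|f_0-f^*\|=O(1/N)$ is negligible.

(2) Here $\rho_n\le C/N$. Theorem 1 gives $Q_{n,K}\asymp n/N$, and (6) gives $Q_n(\widehat f)\le Cn/N$. Lemma 4(b) with $H=\max(1,\|\widehat f\|_\infty)$ yields $He^{H/2}\ge cN$. If $H<2\log N$, taking logarithms gives

$$
H\ge2\log N-2\log\log N-C,
$$

and this inequality is immediate otherwise. Since $f^*$ is bounded, the claim on the uniform error follows.

Theorem 2 and (7) now give $\|\widehat f-f_0\|\asymp N^{-1/2}\|\widehat f-f_0\|_\infty$, and $f_0$ may be replaced by $f^*$. If $K=O(\log N)$, the uniform error has the exact order $\log N$, which proves the last claim. □

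### Proof of Theorem 4

Let $\widehat W_j=(X_j^{\rm T}\widehat{\boldsymbol\beta},T_j,Z_j)$ and

$$
\gamma_n=N(\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|+\|\widehat{\boldsymbol\alpha}-\boldsymbol\alpha\|)=O_p(N^{-5/2}).
$$

For $f\in\mathcal F$, equivalence of norms for polynomials bounds the derivative in $u$ by $CN\|f\|_\infty$ on $[-1/N,1+1/N]$. With probability approaching 1, the offsets therefore change by at most $C\gamma_n$, and

$$
|f(\widehat W_{ij})-f(W_{ij})|\le C\gamma_n\|f\|_\infty\quad\text{for all }i,\ j\text{ and }f\in\mathcal F. \tag{17}
$$

Consider first the function $f=f_0+Hb$ in the proof of Theorem 1. Its predictors change by $O(\gamma_nH)$. Thus $\mu_j$ changes by $O(\gamma_nH)$, and $v_j^{\pm1/2}$ changes by a factor $1+O(\gamma_nH)$. By (15) and (17), uniformly in $h$ and in the subject, $\xi$ changes by at most

$$
C\gamma_nH\Lambda(h)\le C'\gamma_nN^{3/2}H^3\sigma=o_p(N^{-1/2})\sigma .
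$$

The bounds $P_n\xi^2\ge c\sigma^2$ and $|P_n\xi|\le C\rho_n^{1/2}\sigma$ persist. Hence so does the upper bound in Theorem 1.

Next compute $\|\cdot\|_n$, $\varepsilon_n$, $D$ and $\pi$ with the estimated indices and offsets. By (7), the right side of (17) is $O_p(N^{-2})\|f\|$. The norm equivalence and the bound $\varepsilon_n=o_p(N^{-1/2})$ therefore persist. In addition, $|f(\widehat W_{ij})|\le(1+C\gamma_n)\|f\|_\infty$, so the proof of Lemma 3 applies with changed constants.

In Lemma 4, $P_n\xi(h,f_0)$ changes by $O(\gamma_n)$. The bound $|\xi(h,f)|\le Ce^{H/2}$ persists for $H\le3\log N$, since $\gamma_n\log N=o_p(1)$. This gives part (a) in that range, and the proof of the bound $Q_n(f)/n\ge c/N$ for all $f$ is unchanged. Part (b) follows as before for $H\le3\log N$, and from this last bound for larger $H$.

The proofs of Theorems 2 and 3 use only these facts, and they use part (a) only for $H\le2\log N$. They therefore apply unchanged. □
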